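\documentclass[10pt,twocolumn]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\vec}[1]{\mathbf{#1}}

\begin{document}

\title{Equilibrium in Weighted Labor Markets with Two Firms:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two firms that compete for indivisible workers, where every worker has a weight, and the production of each firm is a non-decreasing concave function of the total weight it hires. A theorem of Meir and Tennenholtz~\cite{MT13} states that such a market has a pure subgame perfect equilibrium (PSPE) in which salaries are proportional to weights. We prove it by a direct construction: list the total weights that sets of workers can have, take the slopes of both production functions between neighbors in this list, and pay a median slope per unit of weight. The proof has no case analysis, makes no use of an optimal partition, and relies on no earlier result. We then show that the medians are the only non-negative rates that both firms can offer in an equilibrium with no idle workers.
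\end{abstract}

\section{Introduction}

In a \emph{labor market}, firms offer salaries and workers decide where to work. When workers are indivisible, there may be no salaries under which all firms are content with their share. Kelso and Crawford~\cite{KC82} proved that a stable outcome exists if production functions satisfy the \emph{gross substitutes} condition.

This condition fails in quite simple markets. Suppose that the workers are carriers with trucks of various sizes, and that a firm cares only about the total capacity it hires, with diminishing returns. If it needs six tons, then it may want one three-ton truck only as long as it can also get a second one cheaply.

Meir and Tennenholtz~\cite{MT13} call such markets \emph{weighted games}, and make them their primary object of study. Their main theorem on these games (Theorem~4.1 there) says that with two firms, whose concave production functions may differ, there is an equilibrium with a single salary rate per unit of weight. Their argument starts from an optimal partition and extracts the rate from it through a case analysis.

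Our goal is a simpler proof of the same theorem. The idea is to measure a set of workers by the \emph{rank} of its weight among all attainable weights $a_0<\dots<a_m$. Two attainable weights add up to the total weight exactly when their ranks add up to $m$. Clearing the market thus amounts to handing out $m$ steps along this list, and these can be given to the $m$ highest bids.

\subsection{Structure of the paper}
Section~\ref{sec:prelim} defines the game. Section~\ref{sec:two} contains the entire proof, and Section~\ref{sec:revenue} derives from it the range of equilibrium rates. In Section~\ref{sec:discussion} we compare the proof with earlier work. Two side examples are deferred to Appendix~\ref{sec:examples}.

\section{Preliminaries}
\label{sec:prelim}

We follow the model of~\cite{MT13}. There is a finite non-empty set $N$ of \emph{workers}, and a set $K=\{1,2\}$ of \emph{firms}. The \emph{competition game} has two steps.
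\begin{description}
\item[Step 1] Simultaneously, each firm $i$ announces a \emph{policy} $\vec x_i\in\mathbb R^N$, which offers the salary $x_{ij}$ to worker $j$.
\item[Step 2] Each worker joins one firm and receives its offer, or stays idle and receives $0$.
\end{description}
If the set $S_i$ joins firm $i$, then the profit of this firm is $v_i(S_i)-\sum_{j\in S_i}x_{ij}$, where $v_i$ is its value (or production) function. The \emph{social welfare} of $P=(S_1,S_2)$ is $SW(P)=v_1(S_1)+v_2(S_2)$, and $P$ is \emph{optimal} if it maximizes $SW$.

\subsection{Value functions}

In a \emph{weighted game}, worker $j$ has a positive integer weight $w_j$. We write $w(S)=\sum_{j\in S}w_j$ and $W=w(N)$. Values have the form $v_i(S)=v_i(w(S))$, where $v_i:\mathbb N\to\mathbb R_+$ is non-decreasing and concave, and $v_i(0)=0$. That is, the increments $v_i(a+1)-v_i(a)$ are non-negative and non-increasing in $a$.

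In~\cite{MT13} such functions are called ``subadditive''. The word stands there for decreasing marginal returns, and is used in the proof to compare slopes. Under its literal meaning the theorem would be false (Example~\ref{ex:concave}).

\subsection{Equilibrium concepts}

\begin{definition}
A \emph{pure subgame perfect equilibrium} (PSPE) consists of a policy for each firm, and a response of each worker to every pair of policies, such that (a) workers always choose an option with the highest payment; and (b) given these responses, no firm can increase its profit by changing its own policy.
\end{definition}

The way workers break ties is thus part of the equilibrium, as it is in the construction of~\cite{MT13}.

\paragraph{Policy types}
A policy is \emph{proportional} if it equals $\delta\vec w=(\delta w_j)_{j\in N}$ for some \emph{rate} $\delta$. A PSPE is proportional if both policies are. For $\delta\geq 0$ and a partition $P=(S_1,S_2)$ of $N$, we denote by $(P,\delta\vec w)$ the following profile. Both firms offer $\delta\vec w$. Every worker always takes a best option, and a worker in $S_i$ takes firm $i$ whenever it is among her best options. In this profile the workers split according to $P$.

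\section{Weighted games}

\paragraph{Homogeneous games}
If all weights are $1$, there is a classical recipe. Pool the marginal values $v_i(t)-v_i(t-1)$ of the firms, assign a worker to each of the $|N|$ highest ones, and set the salary between the accepted values and the rejected ones (see e.g.~\cite{Vic61,WWW98}). With general weights we cannot apply the recipe to units of weight, since a firm may be assigned a total that no set of workers has. We apply it instead to the gaps between attainable totals.

\subsection{The case of two firms}
\label{sec:two}

\begin{theorem}[Meir and Tennenholtz~\cite{MT13}]
\label{th:main}
Every weighted game with two firms and non-decreasing concave value functions $v_1,v_2$ has a proportional PSPE.
\end{theorem}

\begin{proof}
Let $0=a_0<a_1<\dots<a_m=W$ be the distinct values of $w(S)$, $S\subseteq N$. Taking complements maps this list onto itself in reverse order, so
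\begin{equation}
\label{eq:mirror}
W-a_t=a_{m-t}.
\end{equation}
For each firm $i$, the slopes
\[
s_i(t)=\frac{v_i(a_t)-v_i(a_{t-1})}{a_t-a_{t-1}},\qquad t=1,\dots,m,
\]
are non-negative, and by concavity they are non-increasing in $t$. Merge the two lists of slopes, keeping the order within each, into one list $\sigma_1\geq\dots\geq\sigma_{2m}$, and take any median $\delta\in[\sigma_{m+1},\sigma_m]$. The first half of the merged list consists of the first $t_1$ slopes of firm~1 and the first $t_2$ slopes of firm~2, where $t_1+t_2=m$.

Moving from $a_{t-1}$ to $a_t$ changes $v_i(a)-\delta a$ by
\[
(s_i(t)-\delta)(a_t-a_{t-1}),
\]
which is at least $0$ for $t\leq t_i$ and at most $0$ for $t>t_i$. Hence every set of weight $a_{t_i}$ maximizes $v_i(S)-\delta w(S)$ over all $S\subseteq N$.

Let $S_1$ be a set of weight $a_{t_1}$. By~\eqref{eq:mirror}, its complement $S_2$ has weight $a_{t_2}$. Then $((S_1,S_2),\delta\vec w)$ is a PSPE: if firm $i$ deviates and gets a set $S$, it must at least match its rival's offer to each member of $S$, so it earns at most $v_i(S)-\delta w(S)\leq v_i(S_i)-\delta w(S_i)$.
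\end{proof}

The proof does not need the weights to be integers. It applies as written to positive real weights, whenever each $v_i$ is non-decreasing and concave on $\{a_0,\dots,a_m\}$.

\subsection{Revenue distribution}
\label{sec:revenue}

At rate $\delta$ the workers receive $\delta W$ in total, and the firms keep the rest of the welfare. The next proposition, which is not needed for existence, determines the possible rates. It also shows that every optimal partition of $N$ can be supported.

\begin{proposition}
\label{th:all}
In the setting of Theorem~\ref{th:main}, let $\delta\geq0$, and let $P=(S_1,S_2)$ be a partition of $N$. Then $(P,\delta\vec w)$ is a PSPE if and only if $P$ is optimal and $\sigma_{m+1}\leq\delta\leq\sigma_m$.
\end{proposition}

\begin{proof}
Let $R_i=\max_{S}\,(v_i(S)-\delta w(S))$. A deviating firm earns at most $R_i$. It can come arbitrarily close to $R_i$, by slightly outbidding its rival on a maximizing set and offering $-1$ to everyone else. Thus $(P,\delta\vec w)$ is a PSPE exactly when each firm $i$ earns $R_i$.

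Suppose it is a PSPE, and write $w(S_i)=a_{u_i}$. By~\eqref{eq:mirror}, $u_1+u_2=m$. Comparing $a_{u_i}$ with its neighbors in the list and using concavity, we get $s_i(t)\geq\delta$ for $t\leq u_i$, and $s_i(t)\leq\delta$ for $t>u_i$. So $m$ of the slopes are at least $\delta$ and the other $m$ are at most $\delta$, that is, $\delta$ is a median.

Now fix a median $\delta$. For any partition $P$ of $N$, the two profits add up to $SW(P)-\delta W\leq R_1+R_2$, with equality exactly when $(P,\delta\vec w)$ is a PSPE. The partition in the proof of Theorem~\ref{th:main} attains equality. Since leaving workers idle cannot raise the welfare, equality holds exactly when $P$ is optimal.
\end{proof}

\paragraph{Two symmetric firms}
Suppose that $v_1=v_2=v$ and that no set weighs $W/2$. Then $m$ is odd and the two lists of slopes coincide, so the median is unique. It equals $\frac{v(H)-v(L)}{H-L}$, where $L<H$ are the attainable weights nearest to $W/2$. This is the rate given in~\cite{MT13} for symmetric firms.

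\section{Discussion}
\label{sec:discussion}

We showed that for two firms with concave weighted values, a median slope clears the market. Concavity ensures that each list of slopes is already sorted. The restriction to two firms enters through Eq.~\eqref{eq:mirror}, where one firm takes the complement of the other's set.

\paragraph{Related work and implications}
The closest work is~\cite{MT13}, to which the model, the theorem, and the use of a slope as the rate are due. It contains the only earlier proof that we have seen.\footnote{All comparisons refer to the arXiv version. We were unable to consult the related conference paper~\cite{MT14}. The separate theorem of~\cite{MT13} on synergy graphs, which has a direct proof via maximum cuts, is not treated here.} That proof fixes an optimal partition, and deals separately with the case where one firm hires everyone. Otherwise it defines three slopes and a threshold distance for each firm, starting from the lightest worker on each side. It then argues against downward and upward deviations by two different contradictions to optimality. None of these steps appears in our proof. Moreover, the rate chosen there depends on weights that may be unattainable, and as printed it is not always an equilibrium rate (Example~\ref{ex:rate}). Our proof therefore also closes a gap.

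Pricing $m$ identical units between the $m$-th and the $(m+1)$-st highest bids is a standard rule; see Vickrey~\cite{Vic61}, and Wurman, Walsh and Wellman~\cite{WWW98}. What we add is the observation that the rule applies to the gaps between subset sums, although these have unequal lengths. By Eq.~\eqref{eq:mirror}, the first $t$ gaps and the first $m-t$ gaps always have total length $W$.

In the language of auctions, the proof gives a Walrasian equilibrium for two bidders whose values are non-decreasing concave functions of a common additive weight. This includes two budget-additive bidders with common item values, $v_i(S)=\min\{w(S),B_i\}$.

\paragraph{Possible extensions}
With three firms a proportional PSPE may not exist~\cite[Example~4.2]{MT13}. One may ask for which weight vectors a similar count of ranks still clears the market when there are more firms.

\appendix
\section{Examples}
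\label{sec:examples}

\paragraph{A game without concavity}
The function below is presented in~\cite{MT13} as one that violates the hypothesis of the theorem. We use it to show that concavity cannot be replaced by literal subadditivity, even together with submodularity on sets of workers.

\begin{example}
\label{ex:concave}
Let $\vec w=(1,2)$. Both firms have $v(0)=0$, $v(1)=3$, $v(2)=4$, and $v(a)=6$ for $a\geq3$. Then $v(a+b)\leq v(a)+v(b)$ for all $a,b$, and the induced set function is submodular.

Suppose there is a proportional PSPE, and let $\delta$ be the maximum of the two rates and $0$. No worker is idle, since a firm would gain by hiring her for a small salary. Worker $j$ is paid $\delta w_j$, and either firm can get any set $S$ for slightly more than $\delta w(S)$. So the weight hired by each firm maximizes $v(a)-\delta a$ over $\{0,1,2,3\}$. Weight $2$ is never a maximizer, as $2v(2)<v(1)+v(3)$. Hence the firms hire weights $0$ and $3$. The first requires $\delta\geq3$ and the second requires $\delta\leq2$, a contradiction.
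\end{example}

\paragraph{The rate in the original proof}
Appendix~A.4 of~\cite{MT13} takes an optimal partition, in which firm $i$ has total weight $q_i$ and its lightest worker weighs $\check w_i$. It sets
\[
y_i=\frac{v_i(q_i)-v_i(q_i-\check w_i)}{\check w_i},
\]
and lets $z_i^*$ be the first of the quotients
\[
\frac{v_i(q_i+d)-v_i(q_i)}{d},\qquad d=1,2,\dots,
\]
that is at most $y_{3-i}$. The proposed rate is $\max\{z_1^*,z_2^*\}$.

\begin{example}
\label{ex:rate}
Let $\vec w=(3,1)$, and let both firms have $v(a)=\min\{2a,3\}$. Up to renaming the firms, the optimal partition has $q_1=3$ and $q_2=1$. We get $y_1=1$, $y_2=2$, $z_1^*=0$ and $z_2^*=1$, so the proposed rate is $1$. At this rate firm~1 earns $0$, whereas it can earn almost $1$ by hiring the light worker instead. The step that fails is in Case~1 of that proof, where the quotient of firm~2 for $d=\check w_1$ (here $1/3$) is identified with $z_2^*$.

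In our construction the attainable weights are $0,1,3,4$, and each firm has slopes $2,\frac12,0$. The median is $\delta=\frac12$, and each firm earns $\frac32$.
\end{example}

\end{document}
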